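\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\emp}{\widehat{P}_n}

\begin{document}

\begin{center}
{\LARGE Certifying Distributional Robustness at Every Radius:\\[5pt] The Exact Price of Smoothness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wasserstein adversarial training has a computable certificate when the adversary's penalty exceeds the smoothness of the loss. This condition is usually read as confining the method to small perturbations. We show that it does not. For binary classification under the Euclidean cost, the best certificate obeying the condition equals the minimax robust error over all measurable classifiers, for every distribution, dimension and radius. If both classes have full support, every minimizer of the penalized objective is smooth enough to make the adversary's problem concave. With $K$ classes, the condition costs a worst-case factor of exactly $2-2/K$ in the radius. On any sample, a linear program trains such classifiers in polynomial time, optimally for two classes and within a factor $2+\epsilon$ in radius for any number. We give a dimension-free analogue for the softmax loss, and show that non-Euclidean costs and layerwise smoothness bounds can lose a power of the dimension.
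\end{abstract}

\section{Introduction}

Consider a classifier $p$ that maps a feature vector $x\in\R^d$ to a probability vector on $K\ge2$ labels, and so errs on the example $z=(x,y)$ with probability $\ell(p;z)=1-p_y(x)$. Deterministic classifiers are a special case. When an adversary may perturb the data distribution $P_0$, the natural target is the minimax error
\begin{equation}\label{eq:R}
R^\star(\rho):=\inf_p\ \sup_{P:\,W_c(P,P_0)\le\rho}\E_P[\ell(p;Z)].
\end{equation}
The infimum runs over all Borel classifiers, and $W_c$ is the optimal transport cost for
\[
c\big((x,y),(x',y')\big)=\tfrac12\|x-x'\|^2+\infty\cdot\mathbf 1\{y\ne y'\},
\]
with $\|\cdot\|$ the Euclidean norm. We call $\rho$ the budget and $\sqrt{2\rho}$ the radius. No defense, whatever its architecture or running time, has worst-case error below $R^\star(\rho)$.

Sinha, Namkoong, Volpi and Duchi~\cite{SNVD} showed how to certify a classifier in this model. For any penalty $\gamma$, its worst-case error is at most
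\begin{equation}\label{eq:cert}
\gamma\rho+\E_{P_0}[\phi_\gamma(p;Z)],\qquad\text{where}\qquad
\phi_\gamma(p;z):=\sup_{z'}\{\ell(p;z')-\gamma c(z',z)\}.
\end{equation}
Suppose that $p$ is \emph{$L$-smooth}, meaning that each $p_y$ has an $L$-Lipschitz gradient. Then for $\gamma>L$ the supremum is a strongly concave problem, and gradient ascent evaluates the certificate.

Large budgets call for small penalties, so this guarantee is presented in~\cite{SNVD} as one for small perturbations. Efficient certified training against large perturbations is posed there as an open problem. The MNIST experiments in~\cite[Appendix A.6]{SNVD} found no setting that combined a provably sufficient penalty, good accuracy and a gain over empirical risk minimization. Recent work takes the same view of the concave regime and gives up concavity~\cite{Brenier}.

That reasoning holds $L$ fixed while $\gamma$ decreases, but the learner chooses both. The reach of the method is therefore measured by the best tractable certificate,
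\begin{equation}\label{eq:U}
U^\star(\rho):=\inf\big\{\gamma\rho+\E_{P_0}[\phi_\gamma(q;Z)]\ :\ q\text{ is an $L$-smooth classifier and }\gamma>L\big\}.
\end{equation}
One might expect $U^\star$ to fall far behind $R^\star$ in high dimension. For example, Gaussian noise that makes every classifier $O(\sigma^{-2})$-smooth displaces the data by about $\sigma\sqrt d$. Our main result, Theorem~\ref{thm:main}, is that for every distribution, dimension and budget,
\begin{equation}\label{eq:main}
R^\star(\rho)\ \le\ U^\star(\rho)\ \le\ R^\star(\kappa^2\rho),\qquad \kappa:=2-\frac2K,
\end{equation}
and that $\kappa$ is the best possible constant for every $K$. For two classes, the concave regime certifies all the robustness that any classifier has. For any number of classes, it certifies more than half of the radius.

Section~\ref{sec:approach} gives an explicit operator that turns any classifier into a smooth one while controlling its surrogate at every example. We use it to show that optimal binary classifiers are automatically smooth, and to train at a prescribed budget in polynomial time. Section~\ref{sec:cert} proves~\eqref{eq:main} and a population guarantee for the trained model. Section~\ref{sec:other} treats the softmax loss and locates two real obstacles: costs far from Euclidean, and layerwise estimates of $L$. Our trained models are nonparametric, and we do not claim that compact deep networks attain~\eqref{eq:main}.

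\paragraph{Optimal robust classifiers}
Minimax robust errors are optimal transport quantities, both for two classes~\cite{BCM,PJ} and for many~\cite{GJK}. On a sample of size $n$, convex programming solves the binary problem~\cite{GXXX}, while the multimarginal program has up to order $n^K$ variables. For perturbations in a ball, optimal binary decision regions can be chosen with some geometric regularity~\cite{AFM,BGM}, and pointwise Lipschitz certificates can be made tight given enough capacity~\cite{Leino}. Noise gives another route to pointwise and distributional certificates~\cite{CRK,Yang}. To our knowledge, no earlier work compares~\eqref{eq:U} with~\eqref{eq:R}.

\paragraph{Regularization by envelopes}
Our operator is built from the double envelope of Lasry and Lions~\cite{LL}. Its two-class case is a form of Ilmanen's lemma~\cite{Ilmanen}, which inserts a smooth function between a semiconvex function and a larger semiconcave one, and we borrow Bernard's proof of that lemma by envelopes~\cite{Bernard}. A related duality between transport and smooth functions appears in~\cite{BB}. For two classes, our contribution is thus the consequences for robust learning. The convex analysis of three or more functions is different: the maximality property that holds for pairs, studied for tuples in~\cite{BBPW}, fails in dimension above one~\cite{Lim}. We believe that the multiclass theorem and its sharp constant are new.

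\section{Proposed approach}\label{sec:approach}

We start from an elementary observation. The surrogate $\phi_\gamma$ depends on $p_y$ only through the downward paraboloids of curvature $\gamma$ that fit under its graph, and any classifier that stays above these paraboloids does at least as well. Their upper envelope has curvature bounded below, but it may have kinks. The envelopes of the other $K-1$ classes also have curvature bounded below, so they cannot fill the notch that a kink leaves. Hence every kink can be rounded off without the total probability exceeding one.

To make this precise, for bounded $f:\R^d\to\R$ and $t>0$ let
\[
I_tf(x):=\inf_u\Big\{f(u)+\frac{\|u-x\|^2}{2t}\Big\},\qquad
S_tf(x):=\sup_u\Big\{f(u)-\frac{\|u-x\|^2}{2t}\Big\}.
\]
In this notation, $\phi_\gamma(p;(x,y))=1-I_{1/\gamma}p_y(x)$.

\paragraph{Duality}
We use the known duality for Wasserstein balls~\cite{BM,GK}. Since our competitors need not be continuous, Appendix~\ref{app:dual} includes a short proof.

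\begin{proposition}\label{prop:dual}
Let $\ell$ be a bounded Borel function on $\R^d\times\{1,\dots,K\}$, with surrogate $\phi_\gamma$ as in~\eqref{eq:cert}. For every $P_0$ and $\rho>0$,
\[
\sup_{P:\,W_c(P,P_0)\le\rho}\E_P[\ell]=\inf_{\gamma>0}\big\{\gamma\rho+\E_{P_0}[\phi_\gamma]\big\}.
\]
\end{proposition}

\subsection{Smoothing an arbitrary classifier}

Call a tuple $\tau$ of functions $\tau_1,\dots,\tau_K:\R^d\to[0,1]$ \emph{$\gamma$-feasible} if $\sum_yS_{1/\gamma}\tau_y\le1$ everywhere. We think of $\tau_y(x)$ as the penalized accuracy that we wish to secure at $(x,y)$. Given such a tuple, put $\mu=\kappa\gamma$ and
\begin{equation}\label{eq:q}
A_y:=I_{1/\mu}S_{2/\mu}\tau_y,\qquad q_y:=A_y+\frac1K\Big(1-\sum_{k=1}^KA_k\Big).
\end{equation}
Each class is smoothed separately, and the unused probability is shared equally.

\begin{theorem}\label{thm:smooth}
Let $\gamma>0$. If $\tau$ is $\gamma$-feasible, then $q$ is a $\kappa^2\gamma$-smooth classifier and $\phi_{\gamma'}(q;(x,y))\le1-\tau_y(x)$ for all $(x,y)$ and all $\gamma'\ge\kappa\gamma$.

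For any classifier $p$, the tuple $\tau_y=I_{1/\gamma}p_y$ is $\gamma$-feasible. The resulting classifier, denoted $\mathsf T_\gamma p$, therefore satisfies
\begin{equation}\label{eq:dom}
\phi_{\gamma'}(\mathsf T_\gamma p;z)\le\phi_\gamma(p;z)\qquad\text{for all $z$ and all }\gamma'\ge\kappa\gamma.
\end{equation}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:smooth}. The operator $\mathsf T_\gamma$ does not depend on the data distribution. It is also $\kappa$-Lipschitz in the supremum norm, because $I_t$ and $S_t$ are nonexpansive. It thus maps an $\epsilon$-cover of any model class to a $2\epsilon$-cover of the smoothed class, so covering-number guarantees such as those of~\cite[Section 3.1]{SNVD} survive smoothing.

\subsection{Optimal binary classifiers are smooth}

When $K=2$ we have $\kappa=1$, and smoothing requires no change of penalty. Smoothness then turns from an assumption into a consequence of optimality.

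\begin{theorem}\label{thm:reg}
Let $K=2$ and $\gamma>0$. The problem of minimizing $\E_{P_0}[\phi_\gamma(p;Z)]$ over all Borel classifiers has a $\gamma$-smooth solution. If $P_0(O\times\{y\})>0$ for every nonempty open $O\subset\R^d$ and both labels $y$, then every solution is $\gamma$-smooth.
\end{theorem}

\noindent We prove this in Appendix~\ref{app:reg}. No density is required, and $\gamma$ may be arbitrarily small. Under the support condition, exact adversarial training makes its own inner problem concave. Sinha et al.\ report that a network trained with a heuristically chosen penalty had a strongly concave inner problem at $98\%$ of the MNIST training points. Theorem~\ref{thm:reg} is an idealized counterpart of that observation, though it does not cover their loss or model.

\subsection{Optimizing the robust error by linear programming}

Applying $\mathsf T_\gamma$ to a black-box network requires global optimization, and black-box smoothing is known to be hard~\cite{KS}. For training we can avoid this, because we only need $\tau$ at the sample points $z_i=(x_i,y_i)$, $i\le n$. Feasibility is a constraint at every point of $\R^d$, but it is nearly enough to enforce it at averages of a few sample points.

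For $1\le m\le K$, let $\mathcal B_m$ be the set of averages of $\{x_i\}_{i\in J}$ over nonempty index sets $J$ with $|J|\le m$. Define
\[
\delta_m:=1+\frac{K-m}{m(K-1)},\qquad a_m:=\kappa\sqrt{\delta_m}.
\]
Then $a_m\le2+1/m$ and $a_K=\kappa$. We write $\emp$ for the empirical distribution and $R^\star_n$ for~\eqref{eq:R} with $P_0=\emp$.

\begin{algorithm}[ht]
\caption{Training a smooth classifier at a prescribed budget}\label{alg}
\begin{algorithmic}
\State \textsc{Input:} sample $(x_i,y_i)_{i\le n}$, budget $\rho>0$, integer $1\le m\le K$
\State Over $\gamma\ge0$, $v\in[0,1]^n$ and probability vectors $(\pi_b)_{b\in\mathcal B_m}$, solve
\[
\text{minimize}\ \ a_m^2\gamma\rho+\frac1n\sum_{i=1}^n(1-v_i)\quad\text{subject to}\quad v_i\le\pi_{b,y_i}+\frac\gamma2\|b-x_i\|^2\ \ \text{for all }i,b.
\]
\State With $\mu=\kappa\delta_m\gamma$, and an empty maximum read as zero, let
\begin{equation}\label{eq:model}
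A_y(x)=\min_u\Big\{\frac\mu2\|u-x\|^2+\max_{i:\,y_i=y}\Big[v_i-\frac\mu4\|u-x_i\|^2\Big]_+\Big\}.
\end{equation}
\State \textsc{Output:} $\widehat q_y=A_y+(1-\sum_kA_k)/K$, the penalty $\widehat\gamma=a_m^2\gamma$, and the optimal value $\widehat U$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
The output $\widehat q$ of Algorithm~\ref{alg} is a $\widehat\gamma$-smooth classifier, and
\[
\sup_{P:\,W_c(P,\emp)\le\rho}\E_P[\ell(\widehat q;Z)]\ \le\ \widehat\gamma\rho+\E_{\emp}[\phi_{\widehat\gamma}(\widehat q;Z)]\ \le\ \widehat U\ \le\ R^\star_n(a_m^2\rho).
\]
\end{theorem}

\noindent Appendix~\ref{app:alg} has the proof. The linear program has $O((n+K)n^m)$ variables and constraints. For $K=m=2$ its output is exactly minimax on the sample. For general $K$, the choice $m=\min\{K,\lceil1/\epsilon\rceil\}$ loses a factor of at most $2+\epsilon$ in radius, in time polynomial in $n$, $d$ and $K$ for fixed $\epsilon$.

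The model is also efficient to evaluate. The objective in~\eqref{eq:model} is a maximum of at most $n+1$ convex quadratics, and its minimizer $u$ gives $\nabla A_y(x)=\mu(x-u)$. At any test point, $\phi_{\widehat\gamma}(\widehat q;\cdot)$ is the value of a smooth concave problem. Raising a positive penalty to $(1+\epsilon)\widehat\gamma$ makes that problem strongly concave, with condition number at most $1+2/\epsilon$, and adds at most $\epsilon\widehat\gamma\rho\le\epsilon$ to the certificate.

\section{Optimal certificates and generalization}\label{sec:cert}

We now compare the best tractable certificate with the minimax error, and then carry the guarantee of Algorithm~\ref{alg} from the sample to the population.

\subsection{The price of smoothness}

\begin{theorem}\label{thm:main}
Let $K\ge2$ and $\kappa=2-2/K$.
\begin{enumerate}
\item[(i)] For every $d$, $P_0$ and $\rho>0$, we have $R^\star(\rho)\le U^\star(\rho)\le R^\star(\kappa^2\rho)$. In particular, $U^\star=R^\star$ when $K=2$.
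\item[(ii)] For every $d\ge K$ and $0<a<\kappa$, there are a finitely supported $P_0$ and a budget $\rho>0$ such that $R^\star(a^2\rho)<1-1/K=U^\star(\rho)$.
\end{enumerate}
\end{theorem}

\noindent See Appendix~\ref{app:main}. In part (ii), no tractable certificate beats random guessing at budget $\rho$, although some classifier does so at $a$ times the radius.

The example has its features at $\pm re_1,\dots,\pm re_K$, with label $k$ slightly less likely than the others at $\pm re_k$. A good classifier must lower $q_k$ at both ends of the $k$th axis. It cannot lower all the $q_k$ at the origin, where the axes meet. A smooth classifier must therefore make the change over the distance $r$ to the origin, whereas the adversary must cover the distance $\sqrt2r$ between data points.

\subsection{Generalization of the certificate}

Since $0\le\phi_{\widehat\gamma}\le1$, Hoeffding's inequality turns $n'$ held-out examples into a population certificate with error $O(1/\sqrt{n'})$ in any dimension. The training value $\widehat U$ is itself a population certificate, and a nearly optimal one, at a nonparametric rate.

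\begin{corollary}\label{cor:gen}
Let $d\ge5$, let $\|X\|\le1$ almost surely under $P_0$, and run Algorithm~\ref{alg} on $n$ independent examples. With probability at least $1-e^{-t}$,
\[
\sup_{P:\,W_c(P,P_0)\le\rho}\E_P[\ell(\widehat q;Z)]\ \le\ \widehat U+\epsilon_n\ \le\ R^\star(a_m^2\rho)+2\epsilon_n,
\]
where $\epsilon_n=C_d(1+1/\rho)(K/n)^{2/d}+\sqrt{t/(2n)}$ and $C_d$ depends only on $d$.
\end{corollary}

\noindent The proof, in Appendix~\ref{app:gen}, uses the entropy of convex functions in the way that is standard for empirical quadratic transport~\cite{Chizat}.

\section{Other losses, costs and models}\label{sec:other}

\subsection{The softmax loss}

Let $R^\star_{\log}$ and $U^\star_{\log}$ denote~\eqref{eq:R} and~\eqref{eq:U} for the loss $-\log p_y(x)$, where smoothness now refers to the functions $-\log q_y$. Normalizing smooth logits adds the covariance of their gradients to the Hessian, and the individual gradients can grow with $K$. We control this covariance through an exponential moment.

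\begin{theorem}\label{thm:log}
Let $0<\epsilon\le1$ and $\Lambda=4+4\log(4/\epsilon)$. For every $d$, $K$, $P_0$ and $\rho>0$,
\[
R^\star_{\log}(\rho)\le U^\star_{\log}(\rho)\le R^\star_{\log}(\Lambda\rho)+\epsilon.
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:log}.

\subsection{Non-Euclidean costs}

For $\ell_\infty$ adversaries, Sinha et al.\ offer only a heuristic. We show that no choice of penalty function extends Theorem~\ref{thm:main} to that case. Let $K=2$, let $N$ be a norm on $\R^d$, and define $R^\star_N$ with the cost $\frac12N(x-x')^2$.

A \emph{concave certificate} consists of a classifier $q$, a number $\gamma>0$ and a function $h$ with $0\le h\le\frac12N^2$, such that $u\mapsto\ell(q;(u,y))-\gamma h(u-x)$ is concave for every $(x,y)$. Its value
\[
\gamma\rho+\E_{P_0}\Big[\sup_u\{\ell(q;(u,Y))-\gamma h(u-X)\}\Big]
\]
bounds the worst-case error of $q$. Let $U^\star_N(\rho)$ be the infimum of these values. Let $\mathrm{price}(N)$ be the infimum of all $a>0$ such that $U^\star_N(\rho)\le R^\star_N(a^2\rho)$ for every $P_0$ and $\rho>0$.

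Recall that the type and cotype constants $T_2(N)$ and $C_2(N)$ are the least numbers such that, for all vectors $v_i$ and independent uniform signs $\varepsilon_i$,
\[
C_2(N)^{-2}\sum_iN(v_i)^2\ \le\ \E\,N\Big(\sum_i\varepsilon_iv_i\Big)^2\ \le\ T_2(N)^2\sum_iN(v_i)^2.
\]
Let $D(N)$ be the least $D$ such that $|\cdot|\le N\le D|\cdot|$ for some inner-product norm $|\cdot|$.

\begin{theorem}\label{thm:norm}
For a universal constant $c_1>0$ and every norm $N$,
\[
c_1\max\{T_2(N),C_2(N)\}\le\mathrm{price}(N)\le D(N).
\]
In particular, the price of $\ell_s^d$ is $\Theta(d^{|1/2-1/s|})$ for $1\le s\le\infty$.
\end{theorem}

\noindent Appendix~\ref{app:norm} gives the proof, which adapts the classical link between smooth bump functions and type~\cite{DGZ}. Kwapie\'n's theorem~\cite{Kwapien} states that $D(N)\le T_2(N)C_2(N)$. Hence a family of norms has bounded price exactly when it stays within bounded distortion of Euclidean. For $\ell_\infty$, enclosing the cube in a ball is already optimal in the worst case, up to a constant.

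\subsection{Layerwise bounds for neural networks}

It remains to reconcile our results with the negative experiments of~\cite{SNVD}. A nonnegative $L$-smooth loss satisfies $\|\nabla\ell\|^2\le2L\ell$~\cite{SST}. For $\gamma>L$ this gives
\[
\ell\le\phi_\gamma\le\ell+\frac{\|\nabla\ell\|^2}{2(\gamma-L)}\le\frac{\gamma}{\gamma-L}\,\ell.
\]
If $\gamma$ is chosen from a loose estimate of $L$, the objective is thus nearly the ordinary risk. The layerwise estimate is necessarily loose, even on a very simple problem.

Let $F_0(x)=x$ and $F_l=\sigma_l(\theta_lF_{l-1})$ for $l\le H$. Here $\sigma_l$ acts coordinatewise, is $L_l^0$-Lipschitz and has an $L_l^1$-Lipschitz derivative. In~\cite[Section 4]{SNVD}, the smoothness of the softmax loss with logits $F_H$ is bounded by
\[
\bar\gamma(\theta):=\alpha_H^2+\sqrt2\,\alpha_H\sum_{l=1}^H\frac{L_l^1}{(L_l^0)^2}\alpha_l,\qquad\alpha_l:=\prod_{j\le l}L_j^0\|\theta_j\|_{\rm op}.
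\]

\begin{proposition}\label{prop:net}
Let $P_0$ have two equally likely classes, the first at the origin and the second uniform on the unit sphere of $\R^d$. Let $\rho=1/(4\sqrt d)$. For networks of any depth and width, every softmax certificate~\eqref{eq:cert} with $\gamma\ge\bar\gamma(\theta)$ is at least $\log2$, the loss of random guessing. On the other hand, $U^\star_{\log}(\rho)=O(\log^2d/\sqrt d)$ as $d\to\infty$.
\end{proposition}

\noindent The reason, shown in Appendix~\ref{app:net}, is that $\bar\gamma$ bounds the Frobenius norm of the Hessian, while concavity needs only its operator norm.

\section{Discussion and future work}

Under the Euclidean cost, asking for a concave inner problem places no ceiling on the robustness that can be certified. It costs nothing for two classes and at most a factor $2-2/K$ in radius for $K$ classes, and on a sample this can be nearly attained in polynomial time. What limits the approach is the geometry of the cost and the way in which smoothness is verified.

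We have not settled certified training for deep networks. The model~\eqref{eq:model} stores the sample, and Corollary~\ref{cor:gen} needs exponentially many examples in $d$ to compete with all classifiers. The formula does suggest an architecture. Its inner term is the positive part of a max-affine function minus $\frac\mu4\|u\|^2$, and smoothness survives if the max-affine function is replaced by any input-convex network~\cite{ICNN}. Whether such models can be kept feasible and trained well on real data is open. We also do not know whether the additive $\epsilon$ in Theorem~\ref{thm:log} can be removed at a universal cost in radius, or what replaces $2-2/K$ if one asks only for a concave inner problem in place of two-sided smoothness.

\appendix
\section{Proofs}

A function $f$ is \emph{$L$-semiconvex} if $f+\frac L2\|\cdot\|^2$ is convex, and \emph{$L$-semiconcave} if $-f$ is $L$-semiconvex. Finite functions of either kind are continuous. We use the standard fact that $f$ has an $L$-Lipschitz gradient if and only if it has both properties. The following facts about envelopes are classical~\cite{LL,Bernard}.

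\begin{lemma}\label{lem:env}
Let $f$ be bounded and $s,t>0$.
\begin{enumerate}
\item[(a)] The operators $I_t$ and $S_t$ preserve order and constants, and $I_tf$ is nonincreasing in $t$. Moreover $I_sI_t=I_{s+t}$, $S_sS_t=S_{s+t}$, and $S_tI_tf\le f\le I_tS_tf$.
\item[(b)] $S_tf$ is $(1/t)$-semiconvex and $I_tf$ is $(1/t)$-semiconcave.
\item[(c)] $I_sS_{s+t}f$ is $(1/t)$-semiconvex. In particular, $I_tS_{2t}f$ is $(1/t)$-smooth.
\item[(d)] If $f$ is $(1/t)$-semiconcave, then $I_tS_tf=f$. If $f$ is $(1/t)$-semiconvex, then $S_tI_tf=f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definitions and the identity
\begin{equation}\label{eq:quad}
\min_x\Big\{\frac{\|u-x\|^2}{2s}+\frac{\|x\|^2}{2t}\Big\}=\frac{\|u\|^2}{2(s+t)}.
\end{equation}
For (b), $S_tf+\|\cdot\|^2/(2t)$ is a supremum of affine functions, and $I_tf=-S_t(-f)$. For (c), put $g=S_{s+t}f$ and write
\[
I_sg(x)+\frac{\|x\|^2}{2t}=\inf_u\Big\{\Big[g(u)+\frac{\|u\|^2}{2(s+t)}\Big]+\Big[\frac{\|u-x\|^2}{2s}+\frac{\|x\|^2}{2t}-\frac{\|u\|^2}{2(s+t)}\Big]\Big\}.
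\]
The first bracket is convex by (b). The second is a quadratic form in $(u,x)$ that is nonnegative by~\eqref{eq:quad}, hence convex. Partial minimization preserves convexity.

For (d), fix $x$. Semiconcavity gives $u\in\R^d$ and $\beta\in\R$ with $f\le\beta+\|\cdot-u\|^2/(2t)$ and equality at $x$. Then $S_tf(u)\le\beta$, so $I_tS_tf(x)\le f(x)$. Part (a) gives the reverse inequality. Apply this to $-f$ for the second claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

Denote the left side by $V(\rho)$. Integrating $\ell(z')\le\phi_\gamma(z)+\gamma c(z',z)$ against couplings gives $V(\rho)\le\gamma\rho+\E_{P_0}[\phi_\gamma]$.

Fix $\gamma,\epsilon>0$ and a label $y$. The function $\phi_\gamma(\cdot,y)$ is continuous by Lemma~\ref{lem:env}(b). So the sets
\[
\big\{x:\ \ell(u,y)-\tfrac\gamma2\|u-x\|^2>\phi_\gamma(x,y)-\epsilon\big\},\qquad u\in\R^d,
\]
form an open cover of $\R^d$. A countable subcover gives a Borel choice of an $\epsilon$-maximizer $u(x,y)$, whose transport cost is bounded because $\ell$ is. Pushing $P_0$ forward by this map and letting $\epsilon\to0$ shows that
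\[
\E_{P_0}[\phi_\gamma]\le\sup_{\rho'\ge0}\{V(\rho')-\gamma\rho'\}.
\]
The function $V$ is nondecreasing, and it is concave because $W_c(\cdot,P_0)$ is convex. It therefore has a supergradient $g\ge0$ at $\rho$. For $\gamma>g$, the last supremum is at most $V(\rho)-g\rho$. Letting $\gamma\downarrow g$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Let $s=1/((K-1)\gamma)$, so that $1/\gamma+s=2/\mu$ and $s\le1/\mu$. Define
\[
w_y=S_{1/\gamma}\tau_y,\qquad\bar w_y=I_sS_sw_y=I_sS_{2/\mu}\tau_y.
\]
Both are $\gamma$-semiconvex, by Lemma~\ref{lem:env}(b) and (c).

We claim that $\sum_y\bar w_y\le1$. Start from $\sum_yw_y\le1$ and replace one function at a time. Suppose that the inequality holds after $w_1,\dots,w_{y-1}$ have been replaced. Then
\[
w_y\le g:=1-\sum_{k<y}\bar w_k-\sum_{k>y}w_k.
\]
The function $g$ is bounded and semiconcave with constant $(K-1)\gamma=1/s$. Lemma~\ref{lem:env}(a) and (d) give $\bar w_y=I_sS_sw_y\le I_sS_sg=g$. So $w_y$ can be replaced too, and the claim follows.

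Since $s\le1/\mu$ and $\tau_y\ge0$, we have $0\le A_y\le\bar w_y$. Thus $\sum_yA_y\le1$, so $q(x)$ is a probability vector and $q_y\ge A_y$. Each $A_y$ is $\mu$-smooth by Lemma~\ref{lem:env}(c). Consequently
\[
q_y=\frac1K+\Big(1-\frac1K\Big)A_y-\frac1K\sum_{k\ne y}A_k
\]
is smooth with constant $2(1-1/K)\mu=\kappa^2\gamma$. For $\gamma'\ge\mu$, Lemma~\ref{lem:env}(a) gives
\[
1-\phi_{\gamma'}(q;(\cdot,y))=I_{1/\gamma'}q_y\ge I_{1/\mu}A_y=I_{2/\mu}S_{2/\mu}\tau_y\ge\tau_y.
\]
Finally, if $\tau_y=I_{1/\gamma}p_y$, then $\sum_yS_{1/\gamma}\tau_y\le\sum_yp_y=1$. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}\label{app:reg}

By Theorem~\ref{thm:smooth} with $\kappa=1$, there is a minimizing sequence of $\gamma$-smooth classifiers $q^j$. Their coordinates lie in $[0,1]$, so their gradients have norm at most $\sqrt{2\gamma}$. By Arzel\`a--Ascoli, a subsequence converges pointwise to a classifier $q$. Semiconvexity and semiconcavity pass to the limit, so $q$ is $\gamma$-smooth. Along the subsequence $\phi_\gamma(q;z)\le\liminf_j\phi_\gamma(q^j;z)$, and Fatou's lemma shows that $q$ is optimal.

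Now assume the support condition. Let $p$ be any solution and $q=\mathsf T_\gamma p$. By~\eqref{eq:dom}, $I_{1/\gamma}q_y\ge I_{1/\gamma}p_y$, and optimality of $p$ forces equality at $P_0$-almost every $(x,y)$. Both sides are continuous, so equality holds everywhere. Lemma~\ref{lem:env}(d) and (a) then give
\[
q_y=S_{1/\gamma}I_{1/\gamma}q_y=S_{1/\gamma}I_{1/\gamma}p_y\le p_y.
\]
Both $q(x)$ and $p(x)$ sum to one, so $p=q$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

The first inequality is weak duality. For the last, take any classifier $p$ and any $\gamma>0$. Then $v_i=1-\phi_\gamma(p;z_i)$ and $\pi_b=p(b)$ are feasible for the linear program, with objective $a_m^2\gamma\rho+\E_{\emp}[\phi_\gamma(p;Z)]$. Proposition~\ref{prop:dual} gives $\widehat U\le R^\star_n(a_m^2\rho)$.

Let $(\gamma,v,\pi)$ now be the computed solution. If $\gamma=0$, then $A_y$ is the constant $\max_{i:y_i=y}v_i$, which is at most $\pi_{b,y}$ for any $b$, and the remaining claims are immediate. Assume $\gamma>0$. Let $\tau_y(x)$ be the largest $v_i$ with $z_i=(x,y)$, or zero if there is none. We show that $\tau$ is $\delta_m\gamma$-feasible, using the sampling argument for centroids from~\cite{IKI}. Since
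\[
S_{1/(\delta_m\gamma)}\tau_y(x)=\max_{i:\,y_i=y}\Big[v_i-\frac{\delta_m\gamma}2\|x-x_i\|^2\Big]_+,
\]
it suffices to prove that for every $x$ and every nonempty set $J$ of indices with distinct labels,
\begin{equation}\label{eq:colour}
\sum_{i\in J}\Big(v_i-\frac{\delta_m\gamma}2\|x-x_i\|^2\Big)\le1.
\end{equation}

Let $k=|J|\le K$, let $\bar x$ be the average of these points, and let $V=\sum_{i\in J}\|\bar x-x_i\|^2$. We claim that some $b\in\mathcal B_m$ has $\sum_{i\in J}\|b-x_i\|^2\le\delta_mV$. If $k\le m$, take $b=\bar x$. Otherwise let $b$ be the average over a uniformly random $m$-subset of $J$. The variance formula for sampling without replacement gives
\[
\E\sum_{i\in J}\|b-x_i\|^2=V+k\,\E\|b-\bar x\|^2=\Big(1+\frac{k-m}{m(k-1)}\Big)V\le\delta_mV,
\]
which proves the claim. As $V\le\sum_{i\in J}\|x-x_i\|^2$, the left side of~\eqref{eq:colour} is at most
\[
\sum_{i\in J}\Big(v_i-\frac\gamma2\|b-x_i\|^2\Big)\le\sum_{i\in J}\pi_{b,y_i}\le1.
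\]

Formula~\eqref{eq:model} is~\eqref{eq:q} for this tuple and the penalty $\delta_m\gamma$. By Theorem~\ref{thm:smooth}, $\widehat q$ is a classifier with smoothness $\kappa^2\delta_m\gamma=\widehat\gamma$, and $\phi_{\widehat\gamma}(\widehat q;z_i)\le1-v_i$. Averaging over $i$ gives the middle inequality. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Part (i).}
Weak duality gives $R^\star\le U^\star$. For any $p$ and $\gamma>0$, use $\mathsf T_\gamma p$ in~\eqref{eq:U} with a penalty decreasing to $\kappa^2\gamma$. By~\eqref{eq:dom},
\[
U^\star(\rho)\le\gamma\kappa^2\rho+\E_{P_0}[\phi_\gamma(p;Z)].
\]
The infimum of the right side over $p$ and $\gamma$ is $R^\star(\kappa^2\rho)$, by Proposition~\ref{prop:dual}.

\paragraph{Part (ii): the distribution.}
Let $r^2=1/K$, and let $X$ be uniform on $\mathcal X=\{\pm re_1,\dots,\pm re_K\}$. For $x=\pm re_k$, write $k(x)=k$ and $\chi_y(x)=\mathbf 1\{y=k\}-1/K$. Choose $0<\eta\le1/(2K)$ with $a^2(1+2K\eta)<\kappa^2$, and set
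\[
P_0(Y=y\mid X=x)=\frac1K-\eta\chi_y(x),\qquad\rho=\frac{\eta r^2}4(1+2K\eta).
\]

\paragraph{A robust classifier.}
Put $M=(1-1/K)r^2<1/K$. Let $\tau_y=1/K-M\chi_y$ on $\mathcal X$ and $\tau_y=0$ elsewhere. Then $0\le\tau_y\le(1+M)/K$ and
\[
w_y(x):=S_1\tau_y(x)=\max_{u\in\mathcal X}\big[\tau_y(u)-\tfrac12\|x-u\|^2\big]_+.
\]
We check that $\sum_yw_y(x)\le1$. If some $w_y(x)$ vanishes, the sum is at most $(K-1)(1+M)/K\le1$. Otherwise, with maximizers $u_1,\dots,u_K\in\mathcal X$,
\[
\sum_yw_y(x)=1-M\sum_y\chi_y(u_y)-\frac12\sum_y\|x-u_y\|^2.
\]
If the $u_y$ all coincide, then $\sum_y\chi_y(u_y)=0$ and we are done. If not, at least $K-1$ pairs of them are distinct, and each such pair has squared distance at least $2r^2$. Hence
\[
\frac12\sum_y\|x-u_y\|^2\ge\frac1{2K}\sum_{y<y'}\|u_y-u_{y'}\|^2\ge M.
\]
Since $\sum_y\chi_y(u_y)\ge-1$, the sum is again at most one.

So $p_y=w_y+(1-\sum_kw_k)/K$ is a classifier, and $I_1p_y\ge I_1S_1\tau_y\ge\tau_y$. Using $\sum_y\chi_y=0$ and $\sum_y\chi_y^2=1-1/K$, we find
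\[
\E[\tau_Y(X)]=\frac1K+\eta M\Big(1-\frac1K\Big)=\frac1K+\frac{\eta\kappa^2r^2}4.
\]
Weak duality with penalty $1$ yields
\[
R^\star(a^2\rho)\le a^2\rho+1-\frac1K-\frac{\eta\kappa^2r^2}4<1-\frac1K.
\]

\paragraph{No tractable certificate.}
Let $q$ be $L$-smooth and $\gamma>L$. Perturbing $x$ by $-\nabla q_y(x)/(2\gamma)$ shows that
\[
\phi_\gamma(q;(x,y))\ge1-q_y(x)+\frac{\|\nabla q_y(x)\|^2}{4\gamma}.
\]
Write $G=\|\nabla q_{k(X)}(X)\|$. The label $k(X)$ has conditional probability at least $1/(2K)$, so
\begin{equation}\label{eq:low}
\E[\phi_\gamma(q;Z)]\ge1-\frac1K+\eta\Big(\E[q_{k(X)}(X)]-\frac1K\Big)+\frac{\E[G^2]}{8K\gamma}.
\end{equation}
Apply the identity $g(1)-g(0)-\frac12(g'(0)+g'(1))=\int_0^1(\frac12-t)g''(t)\,dt$ to $g(t)=q_k(tx)$ with $x=\pm re_k$. As $|g''|\le\gamma r^2$ almost everywhere,
\[
q_k(x)\ge q_k(0)+\tfrac12\langle\nabla q_k(0),x\rangle-\tfrac r2\|\nabla q_k(x)\|-\tfrac14\gamma r^2.
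\]
Average over the sign and over $k$. The inner products cancel and $\sum_kq_k(0)=1$, so
\[
\E[q_{k(X)}(X)]-\frac1K\ge-\frac r2\E[G]-\frac{\gamma r^2}4.
\]
Insert this in~\eqref{eq:low} and use $G^2/(8K\gamma)-\eta rG/2\ge-K\gamma\eta^2r^2/2$. The result is $\E[\phi_\gamma(q;Z)]\ge1-1/K-\gamma\rho$. Thus $U^\star(\rho)\ge1-1/K$. The uniform classifier with $\gamma\downarrow0$ gives equality. \qed

\subsection{Proof of Corollary~\ref{cor:gen}}\label{app:gen}

Let $\Phi$ be the class of surrogates $\phi_\gamma(p;\cdot)$, over all classifiers $p$ and all $0\le\gamma\le1/\rho$. Put $B=1+2/\rho$. For $\phi\in\Phi$ and each label $y$, the function $\phi(\cdot,y)+\|\cdot\|^2/(2\rho)$ is convex and takes values in $[0,B]$ on the ball of radius two. It is therefore $B$-Lipschitz on the unit ball.

By Bronshtein's theorem~\cite{Bronshtein}, the convex functions on the unit ball that are bounded by $B$ and $B$-Lipschitz have supremum-norm entropy at most $C_d(B/\epsilon)^{d/2}$. The entropy of $\Phi$ is at most $K$ times this. For $d\ge5$, symmetrization and Dudley's integral truncated at $B(K/n)^{2/d}$ give
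\[
\E\sup_{\phi\in\Phi}\big|\E_{\emp}[\phi]-\E_{P_0}[\phi]\big|\le C_d'B(K/n)^{2/d}.
\]
By McDiarmid's inequality, the supremum is at most $\epsilon_n$ with probability at least $1-e^{-t}$.

Work on this event. Since $\widehat\gamma\rho\le\widehat U\le1$, the surrogate of $\widehat q$ lies in $\Phi$, and the first inequality follows from weak duality and Theorem~\ref{thm:alg}. Penalties above $1/\rho$ give values above one in the dual formula for $R^\star(a_m^2\rho)$, and may be ignored. Hence $\widehat U\le R^\star_n(a_m^2\rho)\le R^\star(a_m^2\rho)+\epsilon_n$. \qed

\subsection{Proof of Theorem~\ref{thm:log}}\label{app:log}

The first inequality is weak duality. For the second, fix a classifier $p$ and $\gamma>0$, and define
\[
f_y=\min\{-\log p_y,\ \log(K/\epsilon)\},\qquad B_y=I_{1/(2\gamma)}S_{1/\gamma}f_y,\qquad\Sigma=\sum_ye^{-B_y},\qquad q_y=\frac{e^{-B_y}}\Sigma.
\]
By Lemma~\ref{lem:env}, $B_y$ is $2\gamma$-smooth, $f_y\le B_y\le\log(K/\epsilon)$, and $S_{1/(2\gamma)}B_y\le S_{1/\gamma}f_y$. Hence $\epsilon\le\Sigma\le1+\epsilon$. The loss $-\log q_y=B_y+\log\Sigma$ is at most $B_y+\epsilon$, so
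\begin{equation}\label{eq:logdom}
\phi_{\gamma'}(q;(\cdot,y))\le S_{1/\gamma}f_y+\epsilon\qquad\text{for all }\gamma'\ge2\gamma.
\end{equation}

Next we bound the smoothness. Fix $x$ and a unit vector $v$. Let $\xi=\langle\nabla B_k(x),v\rangle$ for a random label $k\sim q(x)$, and let $\sigma^2=\E[\xi^2]$. Smoothness of the $B_k$ gives, for all real $t$,
\[
2\ge\Sigma(x+tv)\ge\Sigma(x)e^{-\gamma t^2}\E[e^{-t\xi}].
\]
Average over $\pm t$ and apply Jensen's inequality to the convex function $u\mapsto\cosh(t\sqrt u)$ on $[0,\infty)$. This gives
\[
\tfrac12e^{t\sigma}\le\cosh(t\sigma)\le\E[\cosh(t\xi)]\le(2/\epsilon)e^{\gamma t^2}.
\]
The choice $t=\sigma/(2\gamma)$ yields $\sigma^2\le4\gamma\log(4/\epsilon)$.

The gradient of $-\log q_y$ is locally Lipschitz, and almost everywhere
\[
\nabla^2(-\log q_y)=\nabla^2B_y-\E_{k\sim q}[\nabla^2B_k]+\mathrm{Cov}_{k\sim q}(\nabla B_k).
\]
This matrix has operator norm at most $4\gamma+4\gamma\log(4/\epsilon)=\Lambda\gamma$, so the loss is $\Lambda\gamma$-smooth. Letting $\gamma'\downarrow\Lambda\gamma$ in~\eqref{eq:logdom} gives
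\[
U^\star_{\log}(\rho)\le\gamma\Lambda\rho+\E_{P_0}[S_{1/\gamma}f_Y(X)]+\epsilon.
\]
Take the infimum over $\gamma$ and apply Proposition~\ref{prop:dual} to the bounded loss $f$. Then use $f_y\le-\log p_y$ and take the infimum over $p$. \qed

\subsection{Proof of Theorem~\ref{thm:norm}}\label{app:norm}

\paragraph{Upper bound.}
Suppose that $|\cdot|\le N\le D|\cdot|$ for an inner-product norm, and take $h=\frac12|\cdot|^2$. After a linear change of variables, Theorem~\ref{thm:main} gives $U^\star_N(\rho)\le R^\star_{|\cdot|}(\rho)\le R^\star_N(D^2\rho)$.

\paragraph{A bump function.}
Let $a$ satisfy the condition defining the price. Fix $\delta\in(0,1)$ and a finitely supported law $\nu$ on $\{N\ge1\}$. Give the two classes equal weight, with the first at the origin and the second distributed as $\nu$. Against the rule that predicts $2$ when $N(x)\ge1/2$, each error costs the adversary at least $1/8$. Thus $R^\star_N(a^2\rho)\le8a^2\rho$.

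With $\rho=\delta/(32a^2)$, there is therefore a concave certificate $(q,\gamma,h)$ of value at most $\delta/2$. Its value is at least $\gamma\rho+\E_{P_0}[\ell(q;Z)]$, so $f=q_2$ satisfies
\begin{equation}\label{eq:bump}
\gamma\le16a^2,\qquad f(0)+\E_\nu[1-f]\le\delta.
\end{equation}
Write $\Delta_vg(x)=\frac12(g(x+v)+g(x-v))-g(x)$ and $\omega(v)=\inf_u\Delta_vh(u)$. The functions $\pm f-\gamma h(\cdot-x)$ are concave for every $x$. Hence, for all $u$ and $v$,
\begin{equation}\label{eq:second}
|\Delta_vf(u)|\le\gamma\,\omega(v)\le\gamma\,\Delta_vh(0)\le\tfrac\gamma2N(v)^2.
\end{equation}
For a random sum $W=\sum_i\varepsilon_iv_i$ with partial sums $W_i$, we also have the telescoping identity
\begin{equation}\label{eq:tel}
\E[g(W)]-g(0)=\sum_i\E[\Delta_{v_i}g(W_{i-1})].
\end{equation}

\paragraph{Type.}
Scale the $v_i$ so that $\E[N(W)^2]=4$. Kahane's inequality~\cite{LT} bounds $\E[N(W)^4]$ by a universal multiple of $(\E[N(W)^2])^2$. By Paley--Zygmund, $N(W)\ge1$ with probability at least a universal $c_0>0$. Let $\nu$ be the law of $W$ given this event, and let $\delta=c_0/2$. Then~\eqref{eq:bump}--\eqref{eq:tel} give
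\[
\frac{c_0}2\le c_0\E_\nu[f]-f(0)\le\E[f(W)]-f(0)\le8a^2\sum_iN(v_i)^2.
\]
Hence $T_2(N)^2\le64a^2/c_0$.

\paragraph{Cotype.}
By homogeneity and continuity, we may assume that $v_i=k_iu_i$ with $N(u_i)=1$ and $k_i$ a positive integer. Let $\nu$ give $u_i$ mass proportional to $k_i^2$, and let $\delta=1/3$. For any $u$,
\[
1\ge f(2u)-f(-u)=3(f(u)-f(0))+2\Delta_uf(u)-2\Delta_uf(0).
\]
So $4\gamma\,\omega(u)\ge3(f(u)-f(0))-1$ by~\eqref{eq:second}, and~\eqref{eq:bump} gives $\E_\nu[\omega]\ge1/(4\gamma)$. The identity $\Delta_{ku}h(x)=\sum_{|j|<k}(k-|j|)\Delta_uh(x+ju)$ shows that $\omega(ku)\ge k^2\omega(u)$. By~\eqref{eq:tel},
\[
\tfrac12\E[N(W)^2]\ge\E[h(W)]\ge\sum_ik_i^2\,\omega(u_i)\ge\frac1{4\gamma}\sum_iN(v_i)^2.
\]
Hence $C_2(N)^2\le32a^2$.

For $\ell_s^d$, the coordinate vectors show that $\max\{T_2,C_2\}\ge d^{|1/2-1/s|}$, and H\"older's inequality gives $D\le d^{|1/2-1/s|}$. \qed

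\subsection{Proof of Proposition~\ref{prop:net}}\label{app:net}

The first claim is trivial for a constant network, so assume that every $\alpha_l>0$. Suppose first that the activations are twice continuously differentiable, and let $\ell_y(x)$ be the softmax loss for label $y$. Let $J_l$ be the Jacobian of $F_l$ and put $M_l=\theta_lJ_{l-1}$. Let $g_l$ be the gradient of the loss with respect to the output of layer $l$. The chain rule gives
\[
\nabla^2\ell_y=J_H^\top QJ_H+\sum_{l=1}^HM_l^\top\,\mathrm{diag}(g_l\odot\sigma_l'')\,M_l,
\]
where $\odot$ is the coordinatewise product and $Q$ is the Hessian of the loss in the logits. The matrix $Q$ is positive semidefinite with trace at most one, so $\|Q\|_F\le1$. Moreover,
\[
\|J_H\|_{\rm op}\le\alpha_H,\qquad\|M_l\|_{\rm op}\le\frac{\alpha_l}{L_l^0},\qquad\|\mathrm{diag}(g_l\odot\sigma_l'')\|_F\le L_l^1\|g_l\|\le\sqrt2\,L_l^1\frac{\alpha_H}{\alpha_l}.
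\]
Therefore $\|\nabla^2\ell_y\|_F\le\bar\gamma$, and $|\mathrm{tr}\,\nabla^2\ell_y|\le\sqrt d\,\bar\gamma$.

It follows that $\ell_2+\bar\gamma\|\cdot\|^2/(2\sqrt d)$ is subharmonic. For $X$ uniform on the unit sphere, we get $\E[\ell_2(X)]\ge\ell_2(0)-\bar\gamma/(2\sqrt d)$. Mollifying the activations does not increase $L^0_l$ or $L^1_l$, so this inequality extends to all the activations considered. Since $\ell_1(0)+\ell_2(0)\ge2\log2$, for $\gamma\ge\bar\gamma$ we obtain
\[
\gamma\rho+\E_{P_0}[\phi_\gamma]\ge\gamma\rho+\tfrac12\ell_1(0)+\tfrac12\E[\ell_2(X)]\ge\log2+\frac{\gamma-\bar\gamma}{4\sqrt d}\ge\log2.
\]

For the second claim, let $\epsilon=d^{-1/2}$. Consider the classifier that gives probability $1-\epsilon$ to class $1$ inside the ball of radius $1/2$, and to class $2$ outside it. Its worst-case loss at budget $\Lambda\rho$ is at most $-\log(1-\epsilon)+8\Lambda\rho\log(1/\epsilon)$. Theorem~\ref{thm:log} finishes the proof. \qed

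\begin{thebibliography}{99}\small
\bibitem{Brenier} A. Abdollahpoorrostam, E. Sharifian, B. \c{S}en, M. Cuturi and D. Kuhn. Brenier meets adversarial training: optimal transport geometry for robust learning. arXiv:2609.31363, 2026.
\bibitem{ICNN} B. Amos, L. Xu and J. Z. Kolter. Input convex neural networks. \emph{ICML}, 2017.
\bibitem{AFM} P. Awasthi, N. Frank and M. Mohri. On the existence of the adversarial Bayes classifier. \emph{NeurIPS}, 2021.
\bibitem{BBPW} S. Bartz, H. Bauschke, H. Phan and X. Wang. Multi-marginal maximal monotonicity and convex analysis. \emph{Mathematical Programming}, 2021.
\bibitem{Bernard} P. Bernard. Lasry--Lions regularization and a lemma of Ilmanen. \emph{Rend. Semin. Mat. Univ. Padova}, 2010.
\bibitem{BCM} A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. \emph{NeurIPS}, 2019.
\bibitem{BM} J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. \emph{Mathematics of Operations Research}, 2019.
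\bibitem{BB} K. Bo{\l}botowski and G. Bouchitt\'e. Kantorovich--Rubinstein duality theory for the Hessian. Preprint, 2024.
\bibitem{Bronshtein} E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 1976.
\bibitem{BGM} L. Bungert, N. Garc\'ia Trillos and R. Murray. The geometry of adversarial training in binary classification. \emph{Information and Inference}, 2023.
\bibitem{Chizat} L. Chizat, P. Roussillon, F. L\'eger, F.-X. Vialard and G. Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{NeurIPS}, 2020.
\bibitem{CRK} J. Cohen, E. Rosenfeld and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.
\bibitem{DGZ} R. Deville, G. Godefroy and V. Zizler. \emph{Smoothness and Renormings in Banach Spaces}. Longman, 1993.
\bibitem{GK} R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. \emph{Mathematics of Operations Research}, 2023.
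\bibitem{GXXX} R. Gao, L. Xie, Y. Xie and H. Xu. Robust hypothesis testing using Wasserstein uncertainty sets. \emph{NeurIPS}, 2018.
\bibitem{GJK} N. Garc\'ia Trillos, M. Jacobs and J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. \emph{JMLR}, 2023.
\bibitem{Ilmanen} T. Ilmanen. The level-set flow on a manifold. \emph{Proc. Sympos. Pure Math.} 54, 1993.
\bibitem{IKI} M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. \emph{Symposium on Computational Geometry}, 1994.
\bibitem{KS} G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763, 2021.
\bibitem{Kwapien} S. Kwapie\'n. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. \emph{Studia Mathematica}, 1972.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel Journal of Mathematics}, 1986.
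\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Leino} K. Leino. Limitations of piecewise linearity for efficient robustness certification. arXiv:2301.08842, 2023.
\bibitem{Lim} T. Lim. Maximal monotonicity and cyclic involutivity of multiconjugate convex functions. \emph{SIAM Journal on Optimization}, 2023.
\bibitem{PJ} M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. \emph{ICML}, 2020.
\bibitem{SNVD} A. Sinha, H. Namkoong, R. Volpi and J. Duchi. Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571.
\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.
\bibitem{Yang} J. Yang, L. Xiang, R. Chen, Y. Wang, W. Wang and X. Wang. Certified distributional robustness on smoothed classifiers. arXiv:2010.10987, 2020.
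\end{thebibliography}

\end{document}
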